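\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MSE}{\mathtt{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dsum}{\sideset{}{^{\neq}}\sum}

\begin{document}

\title{Concentrated Differential Privacy Without an Honest Majority:\\
Order-Optimal Secret-Shared Evaluation\\ of Every Quadratic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ parties evaluate a function of their real inputs, and that the view of any $t$ of them must be differentially private, with no computational assumptions. When $t\ge N/2$, some error is in general unavoidable. Cadambe, Devulapalli, Jeong and Calmon found the least mean squared error for a single product and one-round linear codes. We determine the least worst-case mean squared error of \emph{every} vector-valued quadratic function, for every $N$ and every $t\ge N/2$, over all classical interactive protocols, up to one universal constant factor. Here the inputs are unrestricted vectors, privacy is concentrated differential privacy with respect to arbitrary norms, and the output is additively shared. The error is given by a factorization cost of the Hessian, which depends on $t$ only through $N/(N-t)$, and two rounds suffice to attain it. The main step shows that the best of the lower bounds obtained by partitioning the parties is matched by a single scheme that does not know who is honest. We give two extensions. The first covers all functions with bounded second and third derivatives, in the low-noise limit. The second covers multilinear maps of degree $D\ge2$ on $[-1,1]^N$, with public or shared output, when $t\ge(1-1/D)N$; its constants depend on $D$ and on the privacy parameter.
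\end{abstract}

\section{Introduction}

The theorem of Ben-Or, Goldwasser and Wigderson \cite{BGW} settles what can be computed with information-theoretic privacy when fewer than half of the parties collude: everything. Once half of them may collude, even one multiplication is out of reach. Differential privacy (DP) \cite{DMNS} turns this impossibility into a quantitative question. If a coalition may learn a little about each input, how accurately can a given function be evaluated?

Cadambe, Devulapalli, Jeong and Calmon \cite{CDJC} answered this for the product $AB$ of two real numbers. In their model each of $N$ nodes multiplies noisy copies of $A$ and $B$, and a decoder combines the results linearly. For $t<N\le2t$ they proved the tight trade-off $1+\mathtt{SNR}_a=(1+\mathtt{SNR}_p)^2$ between the signal-to-noise ratios of the decoder and of the adversary. Their layered code cancels every error term of first order, and leaves only the product of the adversary's uncertainties about $A$ and about $B$. They proposed, as the long-term goal, to carry this effect into multiparty protocols for more complex functions.

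A general function raises issues that a single product does not. When the inputs have many owners, the owners can share the burden of adding noise, and how well they can do so depends on $t$. The noise can be shaped to the function. The parties can also interact, reshare and adapt. Multiplying gate by gate can therefore be far from optimal, and a converse for linear codes does not limit what a protocol can do.

This paper determines the optimal error of every quadratic function at every threshold $t\ge N/2$, within a factor that does not depend on the function, the dimensions, $N$ or $t$. As in \cite{CDJC}, the result is delivered to a linear decoder. Unlike \cite{CDJC}, which uses pure DP, we use concentrated DP \cite{BS}, the variant suited to Gaussian noise. We then treat smooth functions in the low-noise limit. We also treat multilinear maps of degree $D$ with bounded scalar inputs and public output, when at most a $1/D$ fraction of the parties is guaranteed to be honest.

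\section{Summary of Main Results and Key Ideas}
\label{sec:summary}

Throughout the paper,
\[
h=N-t,\qquad \kappa=N/h .
\]
Thus at least $h$ parties are honest, and $t\ge N/2$ means $\kappa\ge2$. Privacy at level $\sigma$ means, informally, that each input is hidden as well as it would be by Gaussian noise of variance $\sigma^2$.

To see what is at stake, let each party hold a scalar. Split the parties into $N/b$ groups of size $b\ge2$, and let $f$ be the sum of $x_ix_j$ over all pairs in a common group.

\subsubsection*{Baseline 1: Local noise}
Each party publishes $x_i+Z_i$ and keeps $Z_i$. The parties can then form additive shares of $x_ix_j-Z_iZ_j$, which is the cancellation found in \cite{CDJC}. The mean squared error is $\sigma^4N(b-1)/2$ for every $t$.

\subsubsection*{Baseline 2: Pooled noise}
The parties publish only a noisy sum for each group. Any $h$ of them must supply enough noise, so the total noise has variance $\kappa\sigma^2$. They square the sums, cancel first-order terms as before, and subtract the terms $x_i^2$ locally. The error is at most $\sigma^4\kappa^2N/(2b)$.

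\subsubsection*{The general scheme and its optimality}
In this example the better baseline is optimal up to a constant (Remark~\ref{rem:example}). In general the two must be mixed. The parties publish a noisy linear \emph{sketch}, with some pooled and some local coordinates, and evaluate a quadratic map of the sketch. We write $\Gamma_\kappa(T)$ for the cost of the best sketch for a Hessian $T$.

For the converse, divide the parties into blocks of size at least $h$. Given the messages between blocks, the blocks are independent, and each retains some uncertainty about its inputs. Products of these uncertainties cannot be cancelled by any additive output. The best partition gives a lower bound $V_h(T)$. For $t\ge N/2$ we prove
\begin{equation}
\boxed{\ \tfrac12\sigma^4V_h(T)\ \le\ \text{optimal error}\ \le\ \tfrac12\sigma^4\Gamma_\kappa(T),
\qquad \Gamma_\kappa(T)\le C\,V_h(T).\ }
\label{eq:box}
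\end{equation}

The last inequality is the main contribution. The quantity $V_h$ describes a much easier problem, in which the partition is known in advance and each block has a trusted curator. Each of the exponentially many partitions has its own best noise, and these choices need not resemble one another. Averaging them is of no direct use, because the error is a product of covariances and $\Gamma_\kappa$ is not convex in $T$.

Two ideas overcome this. First, suppose that the noise of a block does not depend on the rest of the partition. We then take a random block as a reference, and split each other party's input into a part that can be expressed through the reference and a residual. The first part is pooled and the residual is kept local. A leave-one-out inequality bounds the total cost of the residuals. Second, we construct such partition-independent noise from a nearly optimal sketch. This yields an inequality of the form $\Gamma\le C\,V^{1/3}\Gamma^{2/3}$, which is enough.

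\subsection{Related Work}

\noindent\textbf{Differentially private secure multiplication.}
The closest work is \cite{CDJC}, from which we take the problem and the product form of the error. Hu and Cadambe added erasures and adversarial nodes \cite{HC1}. They also studied one product of $M$ scalars, with a tight trade-off for $(M-1)t<N\le Mt$ \cite{HC2}. These converses concern one-round codes with additive noise. The way we cancel first-order terms is also that of Beaver's multiplication \cite{Beaver}, with the product of the masks left uncorrected.

\noindent\textbf{Multiparty differential privacy.}
Lower bounds for interactive protocols are known for particular tasks, including sums \cite{BNO,CSS} and two-party inner products \cite{MMPRTV,HMST}. Auddy, Cai and Chakraborty \cite{ACC} study the role of interaction in vertically partitioned regression. Kairouz, Oh and Viswanath \cite{KOV} show that randomized response is optimal for all functions when each party holds one bit and all the others may collude. We know of no earlier characterization for all quadratic functions across collusion thresholds. Partition arguments come from the study of perfect privacy \cite{CK}, where they do not always suffice \cite{CI}. Conditioning on the transcript is used in \cite{MMPRTV,CSS}. It is specific to classical communication; see \cite{AK} for quantum protocols.

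\noindent\textbf{Factorization mechanisms.}
Factorization norms govern linear queries in the central and non-interactive local models \cite{NTZ,ENU}. Ghazi et al.\ \cite{GKKMS} apply them to pairwise statistics in the local model. Nikolov and Tang \cite{NT} bound the covariance of private estimators by the Hammersley--Chapman--Robbins inequality, which we apply to posteriors. Distributed noise generation is due to \cite{DKMMN}, and cancelling Gaussian masks appear in \cite{SBR}. Our use of a random reference block is related in spirit to decoupling \cite{dlPG} and to boosted sampling \cite{GPRS}.

\section{System Model and Statement of Main Results}

\subsection{System Model}

Party $i\in[N]$ holds $x_i\in E_i=\R^{d_i}$, and $E_i$ carries an arbitrary norm $\|\cdot\|_i$. We allow $d_i=0$, for a helper without an input. Write $E_S=\bigoplus_{i\in S}E_i$ and $E=E_{[N]}$. The Euclidean norm is $|\cdot|$. Let $c_0$ be a constant with $|v|^2\le c_0\|v\|_i^2$ for all $i$ and all $v\in E_i$.

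The parties have independent private coins and follow the protocol. They communicate for any fixed finite number of rounds, over private channels and by broadcast. Messages are arbitrary measurable functions, with values in standard Borel spaces. The \emph{view} of a coalition consists of its coins, the messages it sends or receives, and all broadcasts. We write $D_\alpha$ for the R\'enyi divergence.

\begin{definition}[$(t,\sigma)$-privacy]
\label{def:privacy}
A protocol is $(t,\sigma)$-private if, for every coalition of at most $t$ parties, every party $i$ outside it, and all $x,x'\in E$ that differ only in the input of party $i$,
\begin{equation}
D_\alpha\big(\mathrm{View}(x)\,\big\|\,\mathrm{View}(x')\big)\le\frac{\alpha\,\|x_i-x_i'\|_i^2}{2\sigma^2}\qquad\text{for all }\alpha>1 .
\label{eq:privacy}
\end{equation}
\end{definition}

For inputs at distance at most one, this gives $\rho$-zero-concentrated DP (zCDP) with $\rho=1/(2\sigma^2)$. We use three standard facts \cite{BS}. Post-processing does not increase $D_\alpha$. Bounds on $D_\alpha$ add under adaptive composition. Two Gaussians with covariance $\Sigma$ whose means differ by $v$ have divergence $\alpha v^\top\Sigma^{-1}v/2$.

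The goal is to estimate $f(x)\in\R^m$. The output is \emph{shared} if party $i$ computes some $y_i$ from its input and its view, and the estimate is $\hat f=\sum_iy_i$. As in \cite{CDJC}, the decoder that adds the $y_i$ is not part of any coalition. The output is \emph{public} if $\hat f$ is a function of the broadcasts. Define
\[
\MSE_{t,\sigma}(f)=\inf\ \sup_{x\in E}\ \E|\hat f-f(x)|^2,
\]
where the infimum is over $(t,\sigma)$-private protocols with shared output. The codes of \cite{CDJC} are one-round protocols with shared output, if we let two of the nodes own $A$ and $B$.

\subsection{Partition Value and Sketch Cost}

Let $T$ be an $r$-linear map into $\R^m$, and let $X_1,\dots,X_r$ be positive semidefinite matrices. Put
\[
T[X_1,\dots,X_r]=\E\,|T(\xi_1,\dots,\xi_r)|^2=\sum_{j=1}^m \tau_j^\top(X_1\otimes\dots\otimes X_r)\,\tau_j .
\]
Here the $\xi_l$ are independent and centered with covariances $X_l$, and $\tau_j$ is the coefficient vector of the $j$th coordinate of $T$. This expression is linear and increasing in each $X_l$. We abbreviate $T[X,\dots,X]$ to $T[X]$. Matrices on $E_S$ are inverted on $E_S$ and extended by zero to $E$. The symbol $\sum^{\neq}$ denotes a sum over ordered $r$-tuples $(a_1,\dots,a_r)$ of distinct indices.

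In the next two definitions, $T:E^r\to\R^m$ is symmetric and $r$-linear. Quadratic functions need only $r=2$.

\begin{definition}[Partition value]
Let $\cJ_S$ be the set of positive definite matrices $J$ on $E_S$ with $v^\top Jv\le\|v\|_i^2$ for all $i\in S$ and $v\in E_i$. For a family $\cP=(S_1,\dots,S_k)$ of disjoint sets of parties, let
\[
V(\cP)=\inf_{J_a\in\cJ_{S_a}}\ \dsum T[J_{a_1}^{-1},\dots,J_{a_r}^{-1}] .
\]
Let $V_h(T)$ be the maximum of $V(\cP)$ over families whose sets all have size at least $h$.
\end{definition}

\begin{definition}[Sketch cost]
Let $\cH=\cH_0\oplus\cH_1\oplus\dots\oplus\cH_N$ be a finite-dimensional Euclidean space. We call $\cH_0$ its pooled part and the other $\cH_i$ its local parts. Let $\Omega_\kappa$ act as $\kappa I$ on $\cH_0$ and as $I$ on the local parts. A \emph{sketch} is a linear map $L:E\to\cH$ with
\[
Lv\in\cH_0\oplus\cH_i\quad\text{and}\quad|Lv|\le\|v\|_i\qquad\text{for all } i \text{ and all } v\in E_i .
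\]
A \emph{factorization} of $T$ is a sketch $L$ together with a symmetric $r$-linear map $Q$ on $\cH$ such that
\begin{equation}
T(v_1,\dots,v_r)=Q(Lv_1,\dots,Lv_r)\quad\text{whenever } v_l\in E_{i_l}\text{ with } i_1,\dots,i_r\text{ distinct}.
\label{eq:factor}
\end{equation}
Let $\Gamma_\kappa(T)$ be the infimum of $Q[\Omega_\kappa]$ over all $\cH$ and all factorizations.
\end{definition}

Nothing is required in \eqref{eq:factor} when two arguments belong to the same party. Baseline~2 uses this freedom. The cost is always finite, as one sees by taking $\cH_i=E_i$ and $L$ a small multiple of the identity.

\subsection{Statement of Main Results}

\begin{theorem}[Quadratic functions]
\label{thm:main}
There is a universal constant $C$ with the following property. Let $N/2\le t<N$ and $\sigma>0$, and let $f:E\to\R^m$ be a polynomial map of degree at most two, with Hessian $T$. Then
\[
\frac{\sigma^4}{2C}\,\Gamma_\kappa(T)\ \le\ \frac{\sigma^4}{2}\,V_h(T)\ \le\ \MSE_{t,\sigma}(f)\ \le\ \frac{\sigma^4}{2}\,\Gamma_\kappa(T).
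\]
The upper bound is approached by two-round protocols. If at most $\kappa$ parties have inputs, the last two inequalities are equalities. This is the case for two owners and any $t\ge N/2$, and for any number of owners when $t=N-1$.
\end{theorem}

In \cite{CDJC} the trade-off for one product is the same for all $t<N\le2t$. Since $\Omega_{\kappa'}\preceq(\kappa'/\kappa)\Omega_\kappa$ for $\kappa'\ge\kappa$, Theorem~\ref{thm:main} gives a general form of this observation.

\begin{corollary}
For every quadratic $f$ and $N/2\le t\le t'<N$,
\[
\MSE_{t,\sigma}(f)\le\MSE_{t',\sigma}(f)\le C\Big(\frac{N-t}{N-t'}\Big)^2\MSE_{t,\sigma}(f).
\]
\end{corollary}

For instance, protection against $99\%$ of the parties costs only a constant factor more than the best protocol that protects against half of them. The first inequality of Theorem~\ref{thm:main} is the case $r=2$ of the following result.

\begin{theorem}[The partition bound is tight]
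\label{thm:core}
For each $r\ge1$ there is a constant $C_r$, depending only on $r$, such that every symmetric $r$-linear $T$ satisfies
\[
V_h(T)\le\Gamma_{N/h}(T)\le C_r\,V_h(T)\qquad\text{whenever }N\ge rh .
\]
\end{theorem}

For smooth functions and low noise, the worst Hessian determines the error.

\begin{theorem}[Smooth functions]
\label{thm:smooth}
Let $N/2\le t<N$, and let $f:E\to\R^m$ be of class $C^3$ with bounded second and third derivatives. Put $\Gamma^*=\sup_x\Gamma_\kappa(\nabla^2f(x))$. With $C$ as in Theorem~\ref{thm:main},
\[
\frac{\Gamma^*}{2C}\le\liminf_{\sigma\to0}\frac{\MSE_{t,\sigma}(f)}{\sigma^4}\le\limsup_{\sigma\to0}\frac{\MSE_{t,\sigma}(f)}{\sigma^4}\le\frac{\Gamma^*}{2}.
\]
If at most $\kappa$ parties have inputs, the limit exists and equals $\Gamma^*/2$.
\end{theorem}

Our last result needs no trusted decoder. Each party holds one number in $[-1,1]$, with $\|\cdot\|_i=|\cdot|$. A protocol is \emph{$\rho$-zCDP against $t$ parties} if Definition~\ref{def:privacy} holds on this domain with $\alpha\rho$ on the right side of \eqref{eq:privacy}. A polynomial is multilinear if it has degree at most one in each variable.

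\begin{theorem}[Multilinear maps and public output]
\label{thm:public}
Let $D\ge2$, $\rho>0$ and $(1-1/D)N\le t<N$. Let $f:[-1,1]^N\to\R^m$ be multilinear of degree at most $D$. Among protocols with public output that are $\rho$-zCDP against $t$ parties, the infimum of the worst-case mean squared error is
\[
\Theta\Big(\sup_{x\in[-1,1]^N}\ \sum_{r=1}^D\Gamma_\kappa\big(\nabla^rf(x)\big)\Big).
\]
For shared output the same holds with the term $r=1$ omitted. The implied constants depend only on $D$ and $\rho$, and $2D$ rounds suffice.
\end{theorem}

For $D=2$ this again covers every $t\ge N/2$.

\section{Achievability for Quadratic Functions}
\label{sec:ach}

\subsection{Publishing a Sketch}

We allow nonlinear encodings here, for use in Section~\ref{sec:ext}.

\begin{lemma}
\label{lem:release}
Let $\ell_i$ map the inputs of party $i$ into $\cH_0\oplus\cH_i$, and let $s>\sigma$. There is a two-round protocol that publishes
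\[
Y=\sum_i\ell_i(x_i)+Z,\qquad Z=\sum_iZ_i\sim\mathcal N(0,s^2\Omega_\kappa),
\]
where the $Z_i$ are independent centered Gaussians and party $i$ knows $Z_i$. It satisfies \eqref{eq:privacy} with $|\ell_i(x_i)-\ell_i(x_i')|$ in place of $\|x_i-x_i'\|_i$.
\end{lemma}

\begin{proof}
Choose $\tau$ with $s^{-2}+\tau^{-2}\le\sigma^{-2}$. Party $i$ draws $Z_i$ with covariance $(s^2/h)I$ on $\cH_0$, $s^2I$ on $\cH_i$, and zero elsewhere. In the first round it sends an independent mask $M_{ij}\sim\mathcal N(0,\tau^2I_{\cH_0})$ to each party $j>i$. In the second round it broadcasts
\[
\ell_i(x_i)+Z_i+\sum_{j>i}M_{ij}-\sum_{j<i}M_{ji}.
\]
The broadcasts add up to $Y$.

Fix a coalition, and let $n\ge h$ be the number of parties outside it. Condition on its coins and on the masks it receives; their law does not depend on $x$. The local parts of the other $n$ broadcasts carry independent noise of variance $s^2$. In each pooled coordinate, these broadcasts are Gaussian with covariance $(s^2/h)I+\tau^2(nI-\mathbf 1\mathbf 1^\top)$. Every diagonal entry of the inverse of this matrix equals
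\[
\frac{h}{ns^2}+\frac{1-1/n}{s^2/h+n\tau^2}\le\frac1{s^2}+\frac1{\tau^2}\le\frac1{\sigma^2}.
\]
A change of $x_i$ shifts the mean of party $i$'s broadcast only. The formula for the divergence of Gaussians finishes the proof.
\end{proof}

\subsection{Description of the Scheme and Accuracy Analysis}

Let $(L,Q)$ be a factorization of the Hessian of $f$. By \eqref{eq:factor}, the Hessian of $f(x)-\frac12Q(Lx,Lx)$ is block diagonal. Hence
\[
f(x)=\tfrac12Q(Lx,Lx)+\sum_i\phi_i(x_i)
\]
for some functions $\phi_i$. The parties publish $Y=Lx+Z$ by Lemma~\ref{lem:release}, which is $(t,\sigma)$-private. Party $i$ outputs
\[
y_i=\phi_i(x_i)+\tfrac1{2N}Q(Y,Y)-Q(Y,Z_i)+\tfrac12Q(Z_i,Z_i).
\]
Expanding $Q(Y-Z,Y-Z)$ gives
\[
f(x)-\hat f=\sum_{i<j}Q(Z_i,Z_j).
\]
The terms of this sum are orthogonal in $L^2$. So, for every $x$,
\[
\E|f(x)-\hat f|^2=\sum_{i<j}Q[\operatorname{Cov}Z_i,\operatorname{Cov}Z_j]\le\tfrac12s^4Q[\Omega_\kappa].
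\]
Letting $s\downarrow\sigma$ and optimizing the factorization proves the upper bound in Theorem~\ref{thm:main}.

\section{A Converse for Interactive Protocols}
\label{sec:converse}

The following inequality is used both here and in Section~\ref{sec:core}. Its second part is a known convexity property of tensor products \cite{Ando}.

\begin{lemma}
\label{lem:tangent}
For $l=1,\dots,r$, let $J_l$ and $\Sigma_l$ be positive definite on a common space $E_{S_l}$. For every $\lambda\ge0$,
\[
T[J_1^{-1},\dots,J_r^{-1}]\ge(r+1)\lambda^r\,T[\Sigma_1,\dots,\Sigma_r]-\lambda^{r+1}\sum_{l=1}^rT[\Sigma_1,\dots,\Sigma_lJ_l\Sigma_l,\dots,\Sigma_r].
\]
Consequently, if the $J_l$ are random and integrable, with any joint law, then
\[
\E\,T[J_1^{-1},\dots,J_r^{-1}]\ge T[(\E J_1)^{-1},\dots,(\E J_r)^{-1}].
\]
\end{lemma}

\begin{proof}
For positive numbers $u_l$, the arithmetic--geometric mean inequality gives
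$\prod_lu_l^{-1}+\lambda^{r+1}\sum_lu_l\ge(r+1)\lambda^r$.
Apply this to the commuting matrices $I\otimes\dots\otimes\Sigma_l^{1/2}J_l\Sigma_l^{1/2}\otimes\dots\otimes I$. Then multiply on both sides by $\Sigma_1^{1/2}\otimes\dots\otimes\Sigma_r^{1/2}$. For the second part, take $\lambda=1$ and $\Sigma_l=(\E J_l)^{-1}$, and take expectations.
\end{proof}

Fix a protocol and a family $\cP=(S_1,\dots,S_k)$ of disjoint sets of size at least $h$. Let the remaining parties form a block $S_0$. Let $\Pi$ consist of all broadcasts and all messages between different blocks. For $a\ge1$, the complement of $S_a$ has at most $t$ members and sees all of $\Pi$. So $\Pi$ obeys the privacy bound for every party in $S_1\cup\dots\cup S_k$.

Now draw the inputs $x_i$ independently, from laws with finite moments of all orders. Call a square-integrable scalar random variable $\psi$ a \emph{score} for $v\in E$ if
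\[
\E[\psi\mid\Pi]=0\qquad\text{and}\qquad\E[\psi\,x\mid\Pi]=v .
\]

\begin{lemma}
\label{lem:converse}
Suppose that for all $i\in S_1\cup\dots\cup S_k$ and $v\in E_i$, the infimum of $\E\psi^2$ over scores for $v$ is at most $\beta\|v\|_i^2$. Let $g$ be a polynomial map of degree at most $r$, with $\nabla^rg=T$. If the output $\hat g$ is shared and $r\ge2$, or if it is public and $r\ge1$, then
\[
\E|\hat g-g(x)|^2\ge\frac{V(\cP)}{r!\,\beta^r}.
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Let $\Xi_a$ denote the inputs and coins of block $a$. The $\Xi_a$ are independent. Each message in $\Pi$ is a function of one $\Xi_a$ and of the earlier messages in $\Pi$. Conditioning on a function of one of several independent variables keeps them independent. By induction on the messages, the $\Xi_a$ are independent given $\Pi$.

Condition on $\Pi$, and put $\xi_a=x_{S_a}-\E[x_{S_a}\mid\Pi]$ and $K_a=\operatorname{Cov}(x_{S_a}\mid\Pi)$. Consider the orthogonal Hoeffding decomposition \cite{Hoeffding} with respect to $\Xi_0,\dots,\Xi_k$. A public output is constant. A shared output is a sum of functions of single blocks, and each summand is square-integrable because the summands are independent and their sum is. In both cases $\hat g$ has no component of order $r$.

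Expand $g$ about $\E[x\mid\Pi]$. The only term that involves all of $r$ given blocks $a_1,\dots,a_r$ is $T(\xi_{a_1},\dots,\xi_{a_r})$. It is centered in each argument, so it is the component of $g$ for these blocks. By orthogonality,
\begin{equation}
\E|\hat g-g(x)|^2\ge\frac1{r!}\,\E\dsum T[K_{a_1},\dots,K_{a_r}],
\label{eq:hoeffding}
\end{equation}
where the indices range over $1,\dots,k$.

Let $\psi$ be a score for $v\in E_i$, with $i\in S_a$. Then $v=\E[\psi\xi_a\mid\Pi]$, and the Cauchy--Schwarz inequality gives
\[
(y^\top v)^2\le\E[\psi^2\mid\Pi]\;y^\top K_ay\qquad\text{for all }y\in E_{S_a}.
\]
Applying this to a basis shows that $K_a$ is almost surely invertible. Taking $y=K_a^{-1}v$ gives $v^\top K_a^{-1}v\le\E[\psi^2\mid\Pi]$. Therefore $\beta^{-1}\E K_a^{-1}\in\cJ_{S_a}$. Now apply the second part of Lemma~\ref{lem:tangent} to \eqref{eq:hoeffding}.
\end{proof}

\begin{lemma}
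\label{lem:scores}
The hypothesis on scores in Lemma~\ref{lem:converse} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The protocol is $(t,\sigma)$-private, $x\sim\mathcal N(z,\eta I)$, and $\beta=\sigma^{-2}+c_0/\eta$.
\item[(b)] The protocol is $\rho$-zCDP against $t$ parties, $x$ is uniform on $\{-1,1\}^N$, and $\beta=e^{2\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_x$ be the law of $\Pi$ on input $x$.

(a) Let $\varphi$ be the density of $x$ and let $\theta>0$. Let $\Lambda$ be the density of the law of $(x+\theta v,\Pi)$ with respect to the law of $(x,\Pi)$. Then
\[
\E\Lambda^2=\int\frac{\varphi(x-\theta v)^2}{\varphi(x)}\,e^{D_2(P_{x-\theta v}\|P_x)}\,dx\le\exp\Big(\frac{\theta^2|v|^2}{\eta}+\frac{\theta^2\|v\|_i^2}{\sigma^2}\Big).
\]
Also $\E[\Lambda\mid\Pi]=1$ and $\E[\Lambda x\mid\Pi]=\E[x\mid\Pi]+\theta v$. So $\psi=(\Lambda-1)/\theta$ is a score for $v$, with $\E\psi^2\le(e^{\theta^2\beta\|v\|_i^2}-1)/\theta^2$. Let $\theta\to0$.

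(b) Let $x^{(i)}$ be $x$ with its $i$th sign reversed. Put $\Lambda=(dP_{x^{(i)}}/dP_x)(\Pi)$ and $\psi=x_i(1+\Lambda)/2$. For every function $u$ we have $\E[\Lambda u(x)\mid\Pi]=\E[u(x^{(i)})\mid\Pi]$, and hence
\[
\E[\psi\,u(x)\mid\Pi]=\tfrac12\,\E\big[x_i\big(u(x)-u(x^{(i)})\big)\,\big|\,\Pi\big].
\]
So $\psi$ is a score for the $i$th unit vector, and $\E\psi^2=(3+\E\Lambda^2)/4\le e^{2\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:core}]
The upper bound was proved in Section~\ref{sec:ach}. Lemmas~\ref{lem:converse} and~\ref{lem:scores}(a), with $r=2$ and $\eta\to\infty$, give $\MSE_{t,\sigma}(f)\ge\sigma^4V_h(T)/2$. Take $C=C_2$.

If at most $\kappa$ parties have inputs, place them in different sets of a family $\cP$ of $h$-element sets. Any choice of matrices in the definition of $V(\cP)$ then assigns a matrix $J_i$ to each owner $i$. Take the purely local sketch $L=\bigoplus_iJ_i^{1/2}$. Let $Q$ be $T(L^{-1}\cdot,L^{-1}\cdot)$ with its diagonal blocks deleted. Its cost is $\sum_{i\ne j}T[J_i^{-1},J_j^{-1}]$. Thus $\Gamma_\kappa(T)\le V(\cP)\le V_h(T)$, and the bounds coincide.
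\end{proof}

\begin{remark}
For the product of two independent $\mathcal N(0,\eta)$ scalars, Lemma~\ref{lem:converse} gives the bound $\eta^2/(1+\eta/\sigma^2)^2$. This is the trade-off of \cite{CDJC} with $\mathtt{SNR}_p=\eta/\sigma^2$, now as a converse for all $(t,\sigma)$-private interactive protocols with $t\ge N/2$.
\end{remark}

\begin{remark}
Suppose that \eqref{eq:privacy} is weakened to the usual zCDP condition: $D_\alpha\le\alpha/(2\sigma^2)$ whenever $\|x_i-x_i'\|_i\le1$. Taking $\theta=1/\|v\|_i$ in the proof of Lemma~\ref{lem:scores}(a) gives $\beta\to e^{1/\sigma^2}-1$ as $\eta\to\infty$. For $\sigma\ge1$, the lower bounds of Theorem~\ref{thm:main} therefore lose at most a factor of four.
\end{remark}

\begin{remark}
\label{rem:example}
In the example of Section~\ref{sec:summary}, list the parties group by group and deal them in turn into $\lfloor\kappa\rfloor$ sets. Each group meets $u=\min(b,\lfloor\kappa\rfloor)$ sets. Suppose that two sets meet $n$ common groups. Let $X$ and $X'$ be the covariances of these $n$ group sums under the two matrices $J_a^{-1}$. Both dominate $e_je_j^\top$ for each $j$, so their inverses have diagonal entries at most one. Lemma~\ref{lem:tangent}, applied to the inner product, gives $\tr(XX')\ge3n-\tr X^{-1}-\tr X'^{-1}\ge n$. Hence $V_h\ge(N/b)u(u-1)$. For $\kappa\ge2$ the optimal error is thus $\Theta(\sigma^4(N/b)\min(b,\kappa)^2)$.
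\end{remark}

\section{Matching the Bounds: Proof of Theorem~\ref{thm:core}}
\label{sec:core}

In this section $C_r$ denotes a constant that depends only on $r$ and may change from line to line. We first record that factorizations can be added.

\begin{lemma}
\label{lem:closure}
Let $T$ be symmetric. Suppose that, on arguments from distinct parties,
\[
T(v_1,\dots,v_r)=\sum_{j=1}^nQ_j(L_{j,1}v_1,\dots,L_{j,r}v_r),
\]
where the $L_{j,l}$ are sketches and the $Q_j$ are arbitrary $r$-linear maps. Then $\Gamma_\kappa(T)\le(nr)^r\sum_jQ_j[\Omega_\kappa]$.
\end{lemma}

\begin{proof}
Stack the $nr$ sketches and divide by $\sqrt{nr}$. The result is a sketch. Let $Q$ be $(nr)^{r/2}$ times the sum of the $Q_j$, each reading its own coordinates. Its cost is the stated bound. Symmetrizing $Q$ preserves \eqref{eq:factor}. It does not increase the cost, since $Q\mapsto Q[\Omega_\kappa]$ is convex and invariant under permutations of the arguments.
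\end{proof}

\subsection{From Partition-Independent Noise to a Sketch}

\begin{lemma}
\label{lem:decouple}
Let $k\ge r(r+1)$ be an integer. Suppose that one matrix $J_S\in\cJ_S$ is given for each $S\subseteq[N]$, and that
\begin{equation}
\dsum T[J_{S_{a_1}}^{-1},\dots,J_{S_{a_r}}^{-1}]\le\mu
\label{eq:hyp}
\end{equation}
for every family of $k$ disjoint, possibly empty, sets. Then $\Gamma_k(T)\le C_r\mu$.
\end{lemma}

\begin{proof}
\underline{Step 1: Smoothing.}
For $U\subseteq[N]$, let $S$ be a uniformly random subset of $U$. Put $\bar J_U=\E J_S\in\cJ_U$ and $\Sigma_U=\bar J_U^{-1}$. A given party is absent from $S$ with probability $1/2$, so
\begin{equation}
\bar J_U\succeq\tfrac12\bar J_{U\setminus i}\qquad(i\in U).
\label{eq:stable}
\end{equation}
For $y,v\in E_U$, the Cauchy--Schwarz inequality gives
\[
y^\top v=2\,\E[y_S^\top v_S]\le2\,(y^\top\E[J_S^{-1}]\,y)^{1/2}(v^\top\bar J_Uv)^{1/2}.
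\]
Taking $v=\Sigma_Uy$ shows that $\Sigma_U\preceq4\,\E J_S^{-1}$. Subsample $k$ disjoint sets independently and use linearity in each argument. It follows that the matrices $\bar J_U$ satisfy \eqref{eq:hyp} with $4^r\mu$ in place of $\mu$.

\underline{Step 2: Leaving one party out.}
Let $B_U$ be the block diagonal part of $\bar J_U$, with one block for each party, and put $M=\bar J_U+B_U$. For $i\in U$ and $v\in E_i$, let $w_{U,i}(v)$ be the projection of $v$ onto $E_{U\setminus i}$ in the inner product given by $M$. By \eqref{eq:stable}, $w=w_{U,i}(v)$ satisfies
\begin{equation}
w^\top\bar J_{U\setminus i}\,w\le2w^\top Mw\le2v^\top Mv=4v^\top\bar J_Uv\le4\|v\|_i^2 .
\label{eq:predict}
\end{equation}
Define $G_{U,i}:E_i\to E_U$ by $v-w_{U,i}(v)=G_{U,i}B_U^{1/2}v$, and put $\Lambda_{U,i}=G_{U,i}G_{U,i}^\top$. We claim that
\begin{equation}
\sum_{i\in U}\Lambda_{U,i}\preceq4\Sigma_U .
\label{eq:loo}
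\end{equation}

Change coordinates by $B_U^{1/2}$. This transforms both sides of \eqref{eq:loo} by the same congruence, so we may assume that $B_U=I$. The residual $u=v-w$ satisfies $Mu\in E_i$, and its $i$th component is $v$. If $\iota_i$ denotes the inclusion of $E_i$, it follows that
\[
G_{U,i}=M^{-1}\iota_i\big((M^{-1})_{ii}\big)^{-1}.
\]
Now $(M^{-1})_{ii}\succeq(M_{ii})^{-1}=I/2$, so $\sum_i\Lambda_{U,i}\preceq4M^{-2}$. Since $M\succeq I$ and $M\succeq\bar J_U$, we have $M^{-2}\preceq M^{-1}\preceq\Sigma_U$. This proves \eqref{eq:loo}.

\underline{Step 3: The sketch of a reference set.}
For $A\subseteq[N]$, take $\cH_0$ to be a copy of $E_A$, and $\cH_i$ a copy of $E_i$ for $i\notin A$. Let $L_A$ vanish on $E_A$. For $i\notin A$ and $v\in E_i$, put
\[
L_Av=\tfrac1{\sqrt5}\big(\bar J_A^{1/2}w_{A\cup i,i}(v),\ B_{A\cup i}^{1/2}v\big)\in\cH_0\oplus\cH_i .
\]
By \eqref{eq:predict} and $|B_{A\cup i}^{1/2}v|\le\|v\|_i$, this is a sketch. The linear map
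\[
R_Az=\sqrt5\Big(\Sigma_A^{1/2}z_0+\sum_{i\notin A}G_{A\cup i,i}\,z_i\Big)
\]
satisfies $R_AL_Av=v$ for all $v\in E_i$ with $i\notin A$.

Let $A_1,\dots,A_r$ be disjoint, and let $O$ be the set of parties outside all of them. Split the $r$-linear map $T(R_{A_1}\cdot,\dots,R_{A_r}\cdot)$ into blocks, by choosing the pooled part or one local part in each argument. Let $Q$ keep only those blocks whose local parts belong to distinct parties of $O$. No other block is evaluated on arguments from distinct parties of $O$. For such arguments, therefore,
\begin{equation}
T(v_1,\dots,v_r)=Q(L_{A_1}v_1,\dots,L_{A_r}v_r).
\label{eq:partial}
\end{equation}
The cost of $Q$ is
\begin{equation}
Q[\Omega_k]=5^r\sum_{I\subseteq[r]}k^{r-|I|}\sum_{\substack{(i_l)_{l\in I}\\ \text{distinct in }O}}T[X_1,\dots,X_r],
\qquad
X_l=\begin{cases}\Lambda_{A_l\cup i_l,\,i_l},&l\in I,\\ \Sigma_{A_l},&l\notin I.\end{cases}
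\label{eq:cost}
\end{equation}

\underline{Step 4: Random reference sets.}
Color the parties independently and uniformly with $k$ colors, and let $A_l$ be the class of color $l$. Fix $I$. Given a coloring and a tuple $(i_l)_{l\in I}$ as in \eqref{eq:cost}, recolor each $i_l$ with color $l$. This produces a coloring together with a tuple satisfying $i_l\in A_l$. Each such pair arises exactly $(k-r)^{|I|}$ times, and all colorings are equally likely. The classes $A_l$ with $l\in[r]\setminus I$ are unchanged. For $l\in I$, the matrix $X_l$ equals $\Lambda_{A_l,i_l}$ in terms of the new coloring.

We can now sum over $i_l\in A_l$ using \eqref{eq:loo}. The inner sum in \eqref{eq:cost} has expectation at most $(4k)^{|I|}\,\E\,T[\Sigma_{A_1},\dots,\Sigma_{A_r}]$. By Step~1, symmetry among the colors, and $k\ge2r$,
\[
\E\,Q[\Omega_k]\le(25k)^r\,\E\,T[\Sigma_{A_1},\dots,\Sigma_{A_r}]\le\frac{(25k)^r\,4^r\mu}{k(k-1)\cdots(k-r+1)}\le200^r\mu .
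\]

\underline{Step 5: Covering all parties.}
Choose $r+1$ disjoint groups of $r$ colors, and carry out Step~3 for each group. Fix a coloring for which the $r+1$ costs add up to at most $(r+1)200^r\mu$. Let $O_0,\dots,O_r$ be the corresponding sets $O$. Each party is missing from at most one of them, so any $r$ parties lie together in some $O_j$. Let $T|_O$ denote $T$ with every argument projected onto $E_O$. By inclusion--exclusion,
\[
T=\sum_{\emptyset\ne F\subseteq\{0,\dots,r\}}(-1)^{|F|+1}\,T\big|_{\bigcap_{j\in F}O_j}.
\]
Each term has the form \eqref{eq:partial} on arguments from distinct parties: use the construction for any $j\in F$, with the sketches set to zero outside the intersection. Lemma~\ref{lem:closure} completes the proof.
\end{proof}

\subsection{Constructing Partition-Independent Noise}

In the definition of $\Gamma_\kappa$ we may assume that $L$ is injective. Indeed, we can shrink $L$ slightly and append a small local copy of the identity that $Q$ ignores; this changes the cost arbitrarily little. For injective $L$, let $J^0_S\in\cJ_S$ be the restriction of $L^\top L$ to $E_S$. Then $L(J_S^0)^{-1}L^\top$ is the orthogonal projection onto $LE_S$, which lies in $\cH_0\oplus\bigoplus_{i\in S}\cH_i$. So, for any family of at most $k$ disjoint sets,
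\begin{equation}
\sum_aL(J^0_{S_a})^{-1}L^\top\preceq\Omega_k .
\label{eq:dominate}
\end{equation}
Moreover, if $X_1,\dots,X_r$ are supported on disjoint sets of parties, then \eqref{eq:factor} gives
\begin{equation}
T[X_1,\dots,X_r]=Q[LX_1L^\top,\dots,LX_rL^\top].
\label{eq:transfer}
\end{equation}
There are at most $N/h$ disjoint sets of size at least $h$. Hence \eqref{eq:dominate} and \eqref{eq:transfer} prove the first inequality of Theorem~\ref{thm:core}.

Let $V^{(k)}$ be the maximum of $V(\cP)$ over families of at most $k$ disjoint sets, with no condition on their sizes.

\begin{lemma}
\label{lem:bootstrap}
For every integer $k\ge r(r+1)$, we have $\Gamma_k(T)\le C_rV^{(k)}$.
\end{lemma}

\begin{proof}
We may assume that $\Gamma_k(T)>0$. Fix a factorization $(L,Q)$ with $L$ injective, and put $\gamma=Q[\Omega_k]$. Define an increasing linear functional on symmetric matrices by
\[
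\Phi(X)=Q[LXL^\top,\Omega_k,\dots,\Omega_k].
\]
For each $S$, let $J_S$ minimize $\Phi(J^{-1})$ over $J\in J_S^0+\overline{\cJ_S}$, where the bar denotes closure. This is a compact convex set of positive definite matrices. Note that $J_S/2\in\cJ_S$, and that $J_S$ depends on $S$ alone. In this proof, put $\Sigma_S=J_S^{-1}\preceq(J^0_S)^{-1}$.

Let $J'\in\cJ_S$. The derivative of $\Phi(J^{-1})$ at $J_S$ in the direction $J_S^0+J'-J_S$ is nonnegative. This says that
\begin{equation}
\Phi(\Sigma_SJ'\Sigma_S)\le\Phi\big(\Sigma_S(J_S-J_S^0)\Sigma_S\big)\le\Phi(\Sigma_S).
\label{eq:firstorder}
\end{equation}

Fix a family $\cP$ of $k$ disjoint sets. Write $\Sigma_a=\Sigma_{S_a}$ and $\nu=\sum^{\neq}T[\Sigma_{a_1},\dots,\Sigma_{a_r}]$. Let $J_a'\in\cJ_{S_a}$ be arbitrary. By \eqref{eq:dominate}, $\sum_aL\Sigma_aL^\top\preceq\Omega_k$. Using also \eqref{eq:transfer}, the symmetry of $Q$, and \eqref{eq:firstorder}, we get for each $l$
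\[
\dsum T[\Sigma_{a_1},\dots,\Sigma_{a_l}J'_{a_l}\Sigma_{a_l},\dots,\Sigma_{a_r}]
\le\sum_a\Phi(\Sigma_aJ_a'\Sigma_a)\le\sum_a\Phi(\Sigma_a)\le\gamma .
\]
Sum Lemma~\ref{lem:tangent} over tuples of distinct indices, and take the infimum over the $J_a'$. This gives
\[
V(\cP)\ge(r+1)\lambda^r\nu-r\lambda^{r+1}\gamma .
\]
With $\lambda=\nu/\gamma$ we obtain $\nu^{r+1}\le V^{(k)}\gamma^r$.

This holds for every $\cP$. So Lemma~\ref{lem:decouple} applies to the matrices $J_S/2$, and yields
\[
\Gamma_k(T)\le C_r\big(V^{(k)}\gamma^r\big)^{1/(r+1)}.
\]
Let $\gamma$ tend to $\Gamma_k(T)$, which is finite and positive, and rearrange.
\end{proof}

\subsection{Restoring the Condition on Block Sizes}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Put $q=\lfloor N/h\rfloor\ge r$ and $k=r(r+1)q$. Since $k\ge N/h$, Lemma~\ref{lem:bootstrap} gives $\Gamma_{N/h}(T)\le\Gamma_k(T)\le C_rV^{(k)}$. It remains to show that $V^{(k)}\le C_rV_h(T)$.

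Take a family $\cP$ of at most $k$ disjoint sets. Cut its sets into at most $k+N/h\le2k$ pieces, each of size at most $h$. Distribute the pieces among $g=4r^2(r+1)$ groups, with at most $\lfloor q/r\rfloor$ pieces in each. This is possible because $\lfloor q/r\rfloor\ge q/(2r)$.

Any $r$ groups contain at most $q$ pieces. Since $qh\le N$, these pieces can be enlarged to disjoint sets of size exactly $h$. Given $\delta>0$, choose matrices for the enlarged sets whose value is at most $V_h(T)+\delta$. Restrict these matrices to the pieces. The value does not increase, because the inverse of a principal submatrix of $J$, extended by zero, is at most $J^{-1}$.

Do this for every choice of $r$ groups. Each piece receives $n=\binom{g-1}{r-1}$ matrices. Assign it their average, whose inverse is at most $n$ times the inverse of each of them. Any $r$ pieces lie within some $r$ groups. So the sum over all $r$-tuples of distinct pieces is at most $n^r\binom gr(V_h(T)+\delta)$.

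Finally, give each set $S$ of $\cP$ the direct sum of the matrices of its pieces. This matrix belongs to $\cJ_S$. Hence $V(\cP)\le n^r\binom gr(V_h(T)+\delta)$, and we let $\delta\to0$.
\end{proof}

\section{Extension to Smooth Functions and Higher Degree}
\label{sec:ext}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Let $f_z$ be the second-order Taylor polynomial of $f$ at $z$. Then $|f(x)-f_z(x)|=O(|x-z|^3)$, uniformly in $x$ and $z$.

\underline{Achievability.}
Fix $\theta\in(0,1)$. Each party first broadcasts $x_i$ plus independent $\mathcal N(0,c_0\sigma^2\theta^{-1}I)$ noise. Round the result to a point $z$ of the grid of spacing $\sigma$. The parties then run the scheme of Section~\ref{sec:ach} for $f_z$, at privacy level $\sigma/\sqrt{1-\theta}$. By composition, the whole protocol is $(t,\sigma)$-private. We have $\E|x-z|^6=O(\sigma^6)$. So the root mean squared error can be made at most
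\[
\frac{\sigma^2}{1-\theta}\sqrt{\Gamma^*/2}+O(\sigma^3),
\]
uniformly in $x$. Divide by $\sigma^2$, let $\sigma\to0$, and then let $\theta\to0$.

\underline{Converse.}
Fix $z$ and $\omega>0$, and let $x\sim\mathcal N(z,\omega\sigma^2I)$. A protocol for $f$ estimates $f_z$ with an additional root mean squared error of $O(\sigma^3)$. By Lemmas~\ref{lem:converse} and~\ref{lem:scores}(a),
\[
\sqrt{\MSE_{t,\sigma}(f)}+O(\sigma^3)\ge\frac{\sigma^2}{1+c_0/\omega}\sqrt{V_h(\nabla^2f(z))/2}.
\]
Divide by $\sigma^2$, let $\sigma\to0$ and then $\omega\to\infty$, and take the supremum over $z$. The comparison of $V_h$ with $\Gamma_\kappa$ in Theorem~\ref{thm:main} gives both assertions. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:public}: Converse}

From here on, $C'$ denotes a constant that depends only on $D$ and $\rho$. Put $r_0=1$ for public output and $r_0=2$ for shared output. Consider a protocol for $f$ with worst-case error $\mathcal E$, and fix $r$ with $r_0\le r\le D$.

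Let $z\in[-\frac12,\frac12]^N$. The coefficient of $\theta^r$ in $f(z+\theta x)$ is $g(x)=\nabla^rf(z)(x,\dots,x)/r!$. By interpolation, it is a linear combination of the values at $\theta_j=j/(2D)$, $j=0,\dots,D$, with coefficients that depend only on $D$ and $r$. Each party can compute its own coordinate of $z+\theta_jx\in[-1,1]^N$. Running the protocol $D+1$ times thus gives a protocol for $g$. It has the same type of output, it is $(D+1)\rho$-zCDP, and its error is at most $C'\mathcal E$.

Lemmas~\ref{lem:converse} and~\ref{lem:scores}(b) give $V_h(\nabla^rf(z))\le C'\mathcal E$. Since $N\ge Dh\ge rh$, Theorem~\ref{thm:core} gives $\Gamma_\kappa(\nabla^rf(z))\le C'\mathcal E$. For arbitrary $x\in[-1,1]^N$, interpolation writes $\nabla^rf(x)$ as a fixed linear combination of the maps $\nabla^rf(\theta_jx)$. Lemma~\ref{lem:closure} extends the bound to $x$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:public}: Achievability}

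Say that a polynomial has \emph{order} at most $r$ if each of its monomials involves at most $r$ parties. The protocol lowers the order of a publicly known polynomial by one at each stage, and nearly preserves its value at the true input. The intermediate polynomials are not multilinear, so we first extend the sketch cost.

A \emph{feature map} is a collection of polynomial maps $\ell_i:[-1,1]\to\cH_0\oplus\cH_i$ with $|\ell_i|\le1$. For a polynomial $g$, a point $x$ and a set $S$, define the mixed difference
\[
\Delta_S^xg(y_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(y_{S'},x_{[N]\setminus S'}).
\]
Then $g=\sum_S\Delta^x_Sg$, and $\Delta_S^x$ annihilates every function that does not involve all the variables in $S$. Let $\gamma_p(g;x)$ be the infimum of $Q[\Omega_\kappa]$ over feature maps and symmetric $p$-linear $Q$ with
\begin{equation}
\Delta_S^xg(y_S)=Q\big(\ell_{i_1}(y_{i_1}),\dots,\ell_{i_p}(y_{i_p})\big)\qquad\text{for all } p\text{-element sets }S=\{i_1,\dots,i_p\}.
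\label{eq:feature}
\end{equation}
Lemma~\ref{lem:closure} holds for feature maps, with the same proof. Since $f$ is multilinear, $\Delta^x_Sf=\partial_Sf(x)\prod_{i\in S}(y_i-x_i)$. As $|y_i-x_i|\le2$,
\begin{equation}
\gamma_p(f;x)\le4^p\,\Gamma_\kappa(\nabla^pf(x)).
\label{eq:start}
\end{equation}

Suppose that $g$ has order at most $r$ and $|S|=r$. Then $\Delta_S^0g=\Delta_S^0\Delta_S^xg$. Replacing $\ell_i$ by $(\ell_i-\ell_i(0))/2$ in \eqref{eq:feature} therefore shows that
\begin{equation}
\gamma_r(g;0)\le4^r\gamma_r(g;x)\qquad\text{for every }x .
\label{eq:anchor}
\end{equation}
So the terms of top order can be factorized well without knowing $x$.

\underline{One stage.}
Let $g$ be a public polynomial of order at most $r$. The parties choose a nearly optimal pair $(\ell,Q)$ for $\gamma_r(g;0)$.\footnote{To make this choice measurable, they first round the nonzero coefficients of $g$ to rationals, so that only countably many $g$ occur. Using monomials as features shows that the rounding error and its costs $\gamma_p$ can be made arbitrarily small, uniformly in $x$. We suppress these arbitrarily small additive terms and the slack in the infima.} Write $\ell(y)=\sum_i\ell_i(y_i)$. They publish $Y=\ell(x)+Z$ by Lemma~\ref{lem:release}, with $\sigma^2=2D/\rho$ and $s=2\sigma$. Since $|\ell_i(x_i)-\ell_i(x_i')|\le2$, this is $(\rho/D)$-zCDP.

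Let $Z'$ be an independent copy of $Z$ and let $\mathrm i=\sqrt{-1}$. Define the Wick polynomial $W$ and the new public polynomial $g'$ by
\[
W(u)=\frac1{r!}\,\E_{Z'}\,Q(u+\mathrm iZ',\dots,u+\mathrm iZ'),\qquad g'(y)=g(y)-W(\ell(y)-Y).
\]
The polynomial $W$ is real, and its leading term is $Q(u,\dots,u)/r!$. Up to terms of order less than $r$, the polynomial $W(\ell(y)-Y)$ therefore equals $\sum_{|S|=r}\Delta_S^0g(y_S)$. So $g'$ has order at most $r-1$.

We claim that, conditionally on the earlier stages and at the true input $x$,
\begin{equation}
\E|g(x)-g'(x)|^2\le C'\gamma_r(g;x),\qquad
\E\,\gamma_p(g';x)\le C'\big(\gamma_p(g;x)+\gamma_r(g;x)\big)\quad(1\le p<r).
\label{eq:stage}
\end{equation}
Put $\delta_i=\ell_i(y_i)-\ell_i(x_i)$ and $\delta=\sum_i\delta_i$, so that $\ell(y)-Y=\delta-Z$. By the binomial formula,
\[
W(\delta-Z)=\sum_{n=0}^rR_n(\delta^{\otimes n}),\qquad
R_n(\cdot)=\frac{\E_{Z'}\,Q\big(\,\cdot\otimes(-Z+\mathrm iZ')^{\otimes(r-n)}\big)}{n!\,(r-n)!}.
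\]
The isometry for Wick products \cite{Janson} states that $\E_Z|\E_{Z'}A((Z+\mathrm iZ')^{\otimes j})|^2=j!\,A[\operatorname{Cov}Z]$ for every symmetric $j$-linear map $A$. Together with \eqref{eq:anchor}, it gives
\begin{equation}
\E\,R_n[\Omega_\kappa]\le s^{2(r-n)}Q[\Omega_\kappa]\le C'\gamma_r(g;x).
\label{eq:wick}
\end{equation}
Since $g(x)-g'(x)=R_0$, the case $n=0$ is the first bound in \eqref{eq:stage}.

For the second bound, note that $\delta_i$ vanishes at $y_i=x_i$. Hence, for $S=\{i_1,\dots,i_p\}$,
\[
\Delta_S^x\,R_n(\delta^{\otimes n})=\sum_{\substack{n_1+\dots+n_p=n\\ n_l\ge1}}\binom{n}{n_1,\dots,n_p}R_n\big(\delta_{i_1}^{\otimes n_1}\otimes\dots\otimes\delta_{i_p}^{\otimes n_p}\big).
\]
For each $j\ge1$, the maps $(\delta_i/2)^{\otimes j}$ form a feature map. Its pooled part is $\cH_0^{\otimes j}$. Its $i$th local part is the orthogonal complement of $\cH_0^{\otimes j}$ in $(\cH_0\oplus\cH_i)^{\otimes j}$. These subspaces of $\cH^{\otimes j}$ are mutually orthogonal. Because $\kappa\ge1$, the matrix $\Omega_\kappa$ of this new feature space is at most $\Omega_\kappa^{\otimes j}$. Each term of the last display therefore has cost at most $C'R_n[\Omega_\kappa]$. Lemma~\ref{lem:closure} and \eqref{eq:wick} give the second bound in \eqref{eq:stage}.

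\underline{The protocol.}
Start from $g_D=f$, and apply the stage for $r=D,D-1,\dots,r_0$ to obtain $g_{r-1}$ from $g_r$. This takes at most $2D$ rounds and is $\rho$-zCDP. If $r_0=1$, the last polynomial is a public constant, which is the output. If $r_0=2$, it is a sum of functions of single inputs, and each party outputs its own summand. By \eqref{eq:stage}, induction and \eqref{eq:start},
\[
\E|f(x)-g_{r_0-1}(x)|^2\le C'\sum_{p=r_0}^D\gamma_p(f;x)\le C'\sum_{p=r_0}^D\Gamma_\kappa(\nabla^pf(x)).
\]
This completes the proof of Theorem~\ref{thm:public}. \hfill$\square$

\section{Conclusion}

Under concentrated DP, with shared output and no honest majority, the product of uncertainties found in \cite{CDJC} accounts for the optimal error of every quadratic function. Interaction and nonlinear encoding improve on one noisy linear sketch by at most a universal constant factor, and partitioning the parties proves this.

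Several questions remain. Our constant is large, and we do not know the exact optimum when more than $\kappa$ parties have inputs. We give no efficient algorithm for finding a nearly optimal sketch. Our schemes use Gaussian noise and exact real arithmetic, so they settle neither the pure DP problem nor the cost of finite precision. Finally, for degree $D\ge3$ and $N/2\le t<(1-1/D)N$, the scheme of Theorem~\ref{thm:public} still applies, but our converse reaches only the derivatives of order at most $\kappa$. It would be interesting to know whether the higher derivatives matter in that range.

\end{document}
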